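# ADMISSIBILITY IN ZEROTH-ORDER OPTIMIZATION: A STEIN PARADOX FOR EXPECTED DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stein shrinkage can lower the error of a gradient estimate and still lose descent once the step size is tuned. We ask whether any transformation of the queried data can gain tuned descent at some gradients without losing it at others. We answer this completely for isotropic quadratic descent, $m$ random directions in dimension $r\ge2$, and additive minibatch noise with nonsingular covariance and finite fourth moment. If $m\le2$ and $m<r$, the raw projected gradient is admissible for every noise law. If $3\le m<r$, it is admissible exactly when the noise is an isotropic Gaussian. If $m=r$, so that the whole stochastic gradient is observed, it is admissible exactly when the noise is Gaussian. Expected descent therefore has its own Stein paradox, which begins at three queried directions and fails for the noise law in which Stein's paradox was discovered. For Gaussian scale mixtures, an explicit dominating rule is the James–Stein correction with its sign reversed. It gains at every nonzero gradient, and the gain at small gradients can be an arbitrarily large factor.

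## 1 INTRODUCTION

Zeroth-order (ZO) methods build an update from a few directional differences of a minibatch loss (Nesterov & Spokoiny, 2017; Malladi et al., 2023). Transforming the resulting estimate costs no further queries. Stein's paradox makes this attractive: in three or more dimensions, a nonlinear transformation of a Gaussian observation has lower squared error at every value of its mean (Stein, 1956; James & Stein, 1961). Arashi & Amintoosi (2026) apply this idea to stochastic gradients.

Anonymous (2027) shows that the improvement need not survive the choice of step size. For one ridge rule in sufficiently high dimension, risk decreases and optimized descent decreases too. That paper proposes judging an update by its descent at its own best step, and asks what a useful nonlinear coefficient would have to learn. It leaves open the question that Stein answered for squared error: *can any rule improve on the raw update without being worse somewhere?*

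We settle this question over all measurable rules of standard second-moment growth. Rules may use the queried directions, a fixed anchor, and the noise law. Each rule receives its best step at each gradient. The answer depends only on the number of directions and on whether the noise is Gaussian or isotropic Gaussian.

**Contributions.** First, we prove that with one or two directions spanning a proper subspace, no rule dominates the raw update, whatever the noise. Every form of shrinkage, clipping, normalization, or anchoring that is not a rescaling loses descent at some gradient.

Second, we prove that with three or more directions spanning a proper subspace, the raw update is dominated for every noise law except the isotropic Gaussian. For full stochastic gradients, admissibility characterizes Gaussian noise.

Third, we give explicit dominating rules. They have the James–Stein and ridge forms with the opposite sign, so they increase the weight of small observations.

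## 2 Related work

The closest work is Anonymous (2027), from which we take the descent criterion. Its separation theorem concerns one shrinkage rule with noiseless queries. Its conditional-weighting benchmark optimizes a scalar weight for a given gradient. We require one rule to work at all gradients.

Nonlinear transformations of stochastic gradients have a long history. The criterion resembles the efficiency of an estimating function (Godambe, 1960), and near a minimizer the score of the noise is the optimal transformation (Polyak & Tsypkin, 1980). Our proof for Gaussian noise is a version of this classical argument. Marshall et al. (2025) show for high-dimensional least squares that clipping does not help under Gaussian noise, but can help under other laws with a tuned threshold. These results do not decide whether a fixed rule can avoid a loss at every signal strength. For $m\le2$ we show that it cannot, however large its gain near the minimizer.

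Our methods come from decision theory. Diffuse priors are the standard route to admissibility (Blyth, 1951; Brown, 1971), and separation arguments are the standard route to necessary conditions (Stein, 1955). The additional difficulty here is that a competitor may rescale its output by an arbitrary function of the unknown parameter. Kagan, Linnik & Rao (1965) characterize the normal law by admissibility of the mean of at least three observations. Their improvement uses residuals between observations, whereas our rules see a projection of a single noisy gradient. Fathi et al. (2022) extend squared-error shrinkage beyond Gaussian noise.

## 3 Comparing update rules by expected descent

### 3.1 A minibatch model of the queries

Let $r\ge2$ and $F(v)=F(0)+g^\top v+\frac12\|v\|^2$ on $\mathbb R^r$. Up to a constant factor, descent on this model is also the descent guaranteed by smoothness. The minibatch objective is a quadratic with gradient $G=g+\xi$, where the law of $\xi$ does not depend on $g$. Throughout,

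$$\mathbb E\xi=0,\qquad \Sigma=\mathbb E\xi\xi^\top\succ0,\qquad \mathbb E\|\xi\|^4<\infty. \tag{1}$$

Write $s=\|g\|^2$, $\hat g=g/\|g\|$, and $T=\operatorname{tr}\Sigma$.

Two-sided differences on one minibatch give $u_i^\top G$ for $m\le r$ directions, which may be iid sphere, iid Gaussian, or uniformly orthonormal. Let $P$ project onto their span, and put $P^\perp=I-P$. Then $P$ is a uniform rank-$m$ projection independent of $\xi$. We call

$$X=PG$$

the **Raw** update. Up to scale, this is the usual sphere estimator for $m=1$ and the orthogonal-direction estimator for every $m$ (Kozak et al., 2023). For $m=r$ it is the stochastic gradient.

A **rule** is a measurable map $S(P,X)\in\mathbb R^r$ with $\mathbb E_g\|S\|^2\le C(1+s)$ for some constant $C$. This includes every map whose squared-error risk is at most Raw's. Further randomization, or use of the individual directions, cannot help: conditioning on $(P,X)$ preserves the mean and does not increase the second moment. Following Anonymous (2027), define

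$$\mathcal D_g(S)=\sup_{\eta\ge0}\left\{\eta\,g^\top\mathbb E_gS-\tfrac12\eta^2\mathbb E_g\|S\|^2\right\}=\frac{(g^\top\mathbb E_gS)_+^2}{2\mathbb E_g\|S\|^2}, \tag{2}$$

with $0/0=0$. A rule **dominates** Raw if $\mathcal D_g(S)\ge\mathcal D_g(X)$ for all $g\ne0$, with strict inequality on a set of positive Lebesgue measure. Raw is **admissible** if no rule dominates it.

### 3.2 Linearizing the choice of step size

Since $\mathbb E_gX=(m/r)g$ and $\mathbb E_g\|X\|^2=(m/r)(s+T)$, Raw's best step is $\eta_g=s/(s+T)$. Define

$$\psi=\frac g{\eta_g}=\Big(1+\frac Ts\Big)g,\qquad L_g\varphi=\mathbb E_g[(\psi-X)^\top\varphi(P,X)]. \tag{3}$$

The functional $L_g$ is linear, and $L_gX=0$.

**Lemma 3.1** (Linearization). *Let $g\ne0$.*

*(a) At step $\eta_g$, the expected decrease of $X+\varphi$ is $\mathcal D_g(X)+\eta_g^2\big(L_g\varphi-\frac12\mathbb E_g\|\varphi\|^2\big)$.*

*(b) If $\mathcal D_g(S)\ge\mathcal D_g(X)$ and $c(g)=(\mathbb E_g\|S\|^2/\mathbb E_g\|X\|^2)^{1/2}$, then*

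$$L_gS\ge\frac{\mathbb E_g\|S-c(g)X\|^2}{2c(g)}. \tag{4}$$

*Proof.* Part (a) is an expansion of the square. For (b), use $\psi^\top\mathbb E_gX=\mathbb E_g\|X\|^2$ to write the hypothesis as $\psi^\top\mathbb E_gS\ge c(g)\mathbb E_g\|X\|^2$. Subtracting $\mathbb E_gX^\top S$ gives (4). □

## 4 When the raw update can be improved

### 4.1 Classifying the noise laws

**Theorem 4.1** (Admissibility for expected descent). *Let $r\ge2$, and assume (1).*

*(a) If $m\le2$ and $m<r$, Raw is admissible for every noise law.*

*(b) If $3\le m<r$, Raw is admissible if and only if $\xi\sim N(0,\sigma^2I)$ for some $\sigma>0$.*

*(c) If $m=r$, Raw is admissible if and only if $\xi$ is Gaussian.*

*In the admissible cases, a rule that is nowhere worse than Raw equals a fixed multiple of $X$ almost surely, for almost every $g$. In the inadmissible cases with unbounded noise, some bounded correction of $X$ is strictly better at every $g\ne0$, even at Raw's own step $\eta_g$.*

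Appendix A proves admissibility, and Appendices B–C prove inadmissibility.

The noiseless model lies outside (1) but follows directly from Lemma 3.1. If $\xi=0$ and $g$ is uniform on a sphere, then $X=\mathbb E[\psi\mid P,X]$, so $L_gS$ averages to zero. By (4), a rule that is nowhere worse ties almost everywhere. Thus Raw is admissible for every $m$. The iid sphere average has descent $ms/[2(r+m-1)]$, compared with $ms/(2r)$ for $X$. No rule can therefore beat that average at every gradient by a factor larger than $1+(m-1)/r$.

### 4.2 Why the threshold is three directions

The threshold arises at large gradients. There the noise is nearly negligible, and the descent available beyond Raw's is of order $\|g\|^{-2}$ on average. A rule that treats small observations specially is still triggered at large gradients, because the queried subspace can be nearly orthogonal to $g$. This happens with probability of order $\|g\|^{-m}$.

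For $m\ge3$ the available gain pays for these mistakes, and for $m=1$ it does not. The orders agree at $m=2$, where a weak-convergence argument shows that improvement remains impossible.

### 4.3 Why Gaussian noise is exceptional

When all moments are finite, the proof rests on an alternative. Either a polynomial correction has $L_g\varphi\ge1$ at every gradient, or a generalized prior annihilates all such functions. In the first case, we cut off the polynomial and repair its behavior at infinity. In the second, the prior satisfies an identity involving the cumulants of the noise. A prior concentrated at the origin forces Gaussian noise, and any other prior forces bounded noise. Bounded noise permits a different improvement, which leaves small observations unchanged.

## 5 Reversing the sign of the Stein correction

The general dominating rule comes from an existence argument. When minibatches differ in their noise level, it can be written down.

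**Theorem 5.1** (An explicit dominating rule). *Let $3\le m\le r$ and $\xi=\sigma z$, where $z\sim N(0,I)$ and $\sigma>0$ is independent and nonconstant. Suppose (1) holds and $h=\mathbb E\sigma^{-2}<\infty$. Then*

$$S=\Big(1+\frac{\lambda}{\|X\|^2}\Big)X,\qquad 0<\lambda\le\frac{(m-2)\operatorname{Var}\sigma}{2r}, \tag{5}$$

*is strictly better than Raw at every $g\ne0$, at the step $\eta_g$. Moreover,*

$$\lim_{g\to0}\frac{\mathcal D_g(S)}{\mathcal D_g(X)}=\frac{(1+\lambda h/m)^2\,m\,\mathbb E\sigma^2}{m\,\mathbb E\sigma^2+2\lambda+\lambda^2h/(m-2)}. \tag{6}$$

As $h\to\infty$ with $\lambda$, $\mathbb E\sigma^2$, and $\operatorname{Var}\sigma$ fixed, (6) is asymptotic to $(1-2/m)\,h\,\mathbb E\sigma^2$. The gain can thus be arbitrarily large without a loss anywhere. Small observations tend to come from quiet minibatches, and (5) gives them more weight.

The ridge form works under a moment condition.

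**Proposition 5.2** (Ridge expansion). *Let $m\ge3$ or $m=r$. Suppose $\xi$ and $-\xi$ have the same law and*

$$\operatorname{Var}\|\xi\|^2>2\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma. \tag{7}$$

*For every sufficiently large $\tau$ and then sufficiently small $\lambda>0$, the rule $\big(1+\lambda/(\|X\|^2+\tau^2)\big)X$ is strictly better than Raw at every $g\ne0$.*

This is the zero-anchor map of Anonymous (2027) with the sign of $\lambda$ reversed. The constant in (7) is sharp, since isotropic Gaussian noise gives equality. Appendix D proves both statements.

## 6 Discussion and Conclusion

### 6.1 Discussion

The results concern one update under isotropic curvature. Admissibility also excludes domination over any curvature class containing $I$. The improvements, however, are proved only for isotropic curvature, and we make no claim about whole trajectories. The dominating rules use information about the noise law, although (5) needs only a lower bound on $\operatorname{Var}\sigma$.

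Admissibility concerns the existence of a loss, which may be small. Clipping with one direction can still be worthwhile if large gradients are known to be rare. Theorem 4.1(a) shows that its justification must involve a tradeoff of this kind.

### 6.2 Conclusion

A nonlinear correction can improve optimized descent at every gradient. With partial gradient observations, domination is possible exactly when at least three directions are queried and the noise is not an isotropic Gaussian. In the explicit cases, the useful correction has the sign opposite to Stein shrinkage.

## REFERENCES

N. I. Akhiezer. *The Classical Moment Problem*. Oliver & Boyd, 1965.

Anonymous. Shrinkage in zeroth-order optimization: Estimation risk and expected descent. Under review at ICLR, 2027.

M. Arashi and M. Amintoosi. Stein-rule shrinkage for stochastic gradient estimation in high dimensions. arXiv:2602.01777, 2026.

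C. R. Blyth. On minimax statistical decision procedures and their admissibility. *Annals of Mathematical Statistics*, 22, 1951.

L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics*, 42, 1971.

M. Fathi, L. Goldstein, G. Reinert, and A. Saumard. Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *Annals of Statistics*, 50, 2022.

V. P. Godambe. An optimum property of regular maximum likelihood estimation. *Annals of Mathematical Statistics*, 31, 1960.

W. James and C. Stein. Estimation with quadratic loss. In *Fourth Berkeley Symposium*, 1961.

A. M. Kagan, Yu. V. Linnik, and C. R. Rao. On a characterization of the normal law based on a property of the sample average. *Sankhyā A*, 27, 1965.

D. Kozak, C. Molinari, L. Rosasco, L. Tenorio, and S. Villa. Zeroth-order optimization with orthogonal random directions. *Mathematical Programming*, 199, 2023.

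S. Malladi, T. Gao, E. Nichani, A. Damian, J. D. Lee, D. Chen, and S. Arora. Fine-tuning language models with just forward passes. In *NeurIPS*, 2023.

N. Marshall, K. L. Xiao, A. Agarwala, and E. Paquette. To clip or not to clip: The dynamics of SGD with gradient clipping in high-dimensions. In *ICLR*, 2025.

Yu. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17, 2017.

B. T. Polyak and Ya. Z. Tsypkin. Optimal pseudogradient adaptation algorithms. *Automation and Remote Control*, 41, 1980.

C. Stein. A necessary and sufficient condition for admissibility. *Annals of Mathematical Statistics*, 26, 1955.

C. Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In *Third Berkeley Symposium*, 1956.

**Guide to the appendices.** Appendix A proves the admissibility statements. Appendix B constructs improvements in three situations, and Appendix C shows that they exhaust the remaining noise laws. Appendix D treats the explicit rules. Positive constants $c,C$ may change between lines. They never depend on $g$, and they depend on a radius $R$ only after $R$ has been fixed.

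# A Proofs of admissibility

## A.1 Controlling the gradient-dependent scale

The following inequality replaces $c(g)$ in (4) by a constant.

**Lemma A.1** (A weighted variance inequality). *Let $1\le m<r$ and $g\sim N(0,R^2I)$, independent of $P$. For a bounded measurable function $f(g)$, put $\bar f=\mathbb E[sf]/\mathbb Es$. Then*

$$\mathbb E[s(f-\bar f)^2]\le C_{r,m}\,\mathbb E\big[\|Pg\|^2\operatorname{Var}(f\mid P,Pg)\big].$$

*Proof.* Scale to $R=1$ and set $u(g)=f(g)g$. The expectation on the right is

$$\mathcal Q=\mathbb E\|Pu-\mathbb E[Pu\mid P,Pg]\|^2.$$

Expand $u$ in Hermite polynomials, with coefficient tensors $u_k\in\mathbb R^r\otimes\operatorname{Sym}^k\mathbb R^r$ normalized so that $\mathbb E\|u\|^2=\sum_k\|u_k\|^2$. Conditioning on $Pg$ applies $P$ to each of the $k$ Hermite indices. Hence

$$\mathcal Q=\sum_{k\ge1}\big\langle u_k,\ \mathbb E[P\otimes(I-P^{\otimes k})]\,u_k\big\rangle.$$

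The operator $I-P^{\otimes k}$ dominates $P^\perp$ acting on any one index. The quadratic form $A\mapsto\mathbb E\|PAP^\perp\|_F^2$ vanishes only when $A$ preserves every $(r-m)$-dimensional subspace, that is, when $A$ is scalar. Thus, for each $1\le j\le k$, the $k$th summand is at least $c\operatorname{dist}(u_k,\mathcal V_j)^2$. Here $\mathcal V_j$ consists of the tensors that factor as the identity matrix in the output index and the $j$th Hermite index, and $c$ does not depend on $k$.

For $k\ge2$, unit vectors in $\mathcal V_1$ and $\mathcal V_2$ have inner product at most $1/r$. The two squared distances therefore sum to at least $(1-1/r)\|u_k\|^2$. For $k=1$, the scalar part of $u_1$ is $\bar fI$. With $a=\mathbb Eu$, we obtain

$$\mathcal Q\ge c\,\mathbb E\|u-a-\bar fg\|^2.$$

Since $u-\bar fg$ is parallel to $g$, projecting orthogonally to $g$ shows that the last expectation is at least $(1-1/r)\|a\|^2$. The triangle inequality gives $\mathbb E\|u-\bar fg\|^2\le C\mathcal Q$. □

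## A.2 One or two directions

Let $m\le2$ and $m<r$, and suppose $S$ is nowhere worse than Raw. The function $c(g)$ in (4) is bounded, by the growth condition and $T>0$. Draw $g\sim N(0,R^2I)$ with $R\ge1$. In this subsection $\mathbb E$ also averages over $g$, and $c_R=\mathbb E[s\,c(g)]/\mathbb Es$.

**Removing the scale.** Both $S$ and $X$ are functions of $(P,Pg,\xi)$. Conditioning on these variables, and then using that $\xi$ is independent and centered, gives

$$\mathbb E\|S-c(g)X\|^2\ge\mathbb E\big[\|X\|^2\operatorname{Var}(c(g)\mid P,Pg)\big]\ge\mathbb E\big[\|Pg\|^2\operatorname{Var}(c(g)\mid P,Pg)\big].$$

Also,

$$\mathbb E\|(c(g)-c_R)X\|^2\le\mathbb E[(s+T)(c(g)-c_R)^2]\le2\,\mathbb E[s(c(g)-c_R)^2]+C\Pr(s\le T).$$

Lemma A.1, (4), and $\Pr(s\le T)\le CR^{-r}$ now imply

$$\mathbb E\|S-c_RX\|^2\le C\,\mathbb E[L_gS]+CR^{-r}. \tag{8}$$

**Bounding the posterior correction.** Put $b_R=\mathbb E[\psi-X\mid P,X]$. Since $L_gX=0$, every constant $c_*$ satisfies $\mathbb E[L_gS]=\mathbb E[b_R^\top(S-c_*X)]$. These expectations exist because $\mathbb E\|g\|^{-1}<\infty$. Decompose

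$$\psi-X=P^\perp g+Tg/s-P\xi.$$

The first term has conditional mean zero. For the second, symmetry of $P^\perp g$ and integration over one of its coordinates give

$$\big\|\mathbb E[g/s\mid P,Pg]\big\|\le\frac1{R\sqrt{2\pi}}\int_{\mathbb R}\frac{\|Pg\|\,dy}{\|Pg\|^2+y^2}\le\frac CR. \tag{9}$$

For the third, fix $P$ and let $k_\xi$ be the $N(P\xi,R^2I_m)$ density on its range. Then $X$ has density $f=\mathbb Ek_\xi$. For an independent copy $\xi'$,

$$f(x)\,\mathbb E[P\xi\mid P,X=x]=\tfrac12\mathbb E\big[P(\xi-\xi')(k_\xi(x)-k_{\xi'}(x))\big].$$

By Cauchy–Schwarz, the squared norm of the right side is at most $f\,\mathbb E\big[\|\xi-\xi'\|^2(\sqrt{k_\xi}-\sqrt{k_{\xi'}})^2\big]$. Moreover, $\int(\sqrt{k_\xi}-\sqrt{k_{\xi'}})^2\le\|\xi-\xi'\|^2/(4R^2)$. Dividing by $f$, integrating, and using the fourth moment and (9) yields

$$\mathbb E\|b_R\|^2\le CR^{-2}. \tag{10}$$

**Passing to the limit.** Let $\Lambda$ be the measure on pairs $(P,x)$ with $P$ uniform and $x$ Lebesgue-distributed on its range. The law of $(P,X)$ has $\Lambda$-density $(2\pi R^2)^{-m/2}w_R$, where

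$$w_R(P,x)=\mathbb E\exp\big(-\|x-P\xi\|^2/(2R^2)\big)\uparrow1.$$

Equations (8) and (10) become

$$I_R:=\int\|S-c_Rx\|^2w_R\,d\Lambda\le C\int b_R^\top(S-c_*x)\,w_R\,d\Lambda+CR^{m-r}, \tag{11}$$

$$\int\|b_R\|^2w_R\,d\Lambda\le CR^{m-2}\le C.$$

Taking $c_*=c_R$ gives $I_R\le C\sqrt{I_R}+C$, so $I_R$ is bounded. Now choose a sequence $R\to\infty$ along which $c_R$ converges, and let $c_*$ be the limit. Fatou's lemma gives $S-c_*x\in L^2(\Lambda)$.

The functions $b_Rw_R$ are bounded in $L^2(\Lambda)$. They tend to zero pointwise, by (9) and

$$\mathbb E\big[P\xi\,e^{-\|x-P\xi\|^2/(2R^2)}\big]\to P\,\mathbb E\xi=0.$$

Hence they tend to zero weakly, and (11) gives $I_R\to0$. A second use of Fatou's lemma shows that $S=c_*x$ almost everywhere for $\Lambda$. By Fubini's theorem, $S=c_*X$ almost surely for almost every $g$. This proves Theorem 4.1(a). □

## A.3 Gaussian noise

Suppose $\xi$ is Gaussian and either $\Sigma$ is scalar or $m=r$. Use an eigenbasis of $\Sigma$. The likelihood ratio of $(P,X)$ at $g$ relative to $0$ is

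$$\exp\big(g^\top\Sigma^{-1}X-\tfrac12g^\top\Sigma^{-1}Pg\big).$$

Let $S$ be nowhere worse than Raw. Since $\mathbb E_0\|S\|^2<\infty$, we may differentiate under the expectation, obtaining $\partial_{g_i}\mathbb E_gS_i|_{g=0}=\mathbb E_0[S_iX_i]/\Sigma_{ii}$. Consequently,

$$\sum_i\frac{\Sigma_{ii}}{2T}\big(L_{te_i}S+L_{-te_i}S\big)\longrightarrow\sum_i\mathbb E_0[S_iX_i]-\mathbb E_0[X^\top S]=0\qquad(t\downarrow0).$$

Each summand is nonnegative by (4), so $\mathbb E_{te_1}\|S-c(te_1)X\|^2\to0$. Pass to a subsequence with $c(te_1)\to c_*$. Fatou's lemma gives $S=c_*X$ almost surely at $g=0$. The laws at different gradients are equivalent, so this holds at every $g$. □

# B Constructing improvements

Throughout Appendices B–C, assume $m\ge3$ or $m=r$.

## B.1 From a first-order gain to domination

The variable $B=\|Pe_1\|^2$ has law $\operatorname{Beta}(m/2,(r-m)/2)$, or equals one when $m=r$. Thus $\Pr(B\le b)\le Cb^{3/2}$. For $t\ge1$,

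$$\Pr\nolimits_g(\|X\|\le t)\le\Pr(\|\xi\|>\|g\|/2)+\Pr(B\le4t^2/s)\le C(t/\|g\|)^3. \tag{12}$$

Integrating this bound gives

$$\mathbb E_g(1+\|X\|)^{-2}\le C/(1+s). \tag{13}$$

To treat small gradients, remove the singular part of $L_g$. For the smooth corrections used below,

$$\widetilde L_g\varphi:=L_g\varphi-\frac Ts\,g^\top\mathbb E_0\varphi=T\int_0^1\hat g^\top\mathbb E_{tg}[(\nabla_X\varphi)P]\,\hat g\,dt+\mathbb E_g[(g-X)^\top\varphi]. \tag{14}$$

Fix a smooth, compactly supported scalar function $\chi$ with $\mathbb E_0\chi(X)=1$.

**Lemma B.1** (Centering a correction). *For each $M\ge1$ there is $C_M$ with the following property. Let $\varphi$ be continuously differentiable in $X$ with bounded derivative, and let $(1+\|X\|)\|\varphi-c_0X\|$ be bounded for some real $c_0$. Suppose $\theta>C_M\|\mathbb E_0\varphi\|$ and*

$$\widetilde L_g\varphi\ge\theta\quad(0<\|g\|\le M),\qquad L_g\varphi\ge\theta/s\quad(\|g\|>M).$$

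*Put $\varphi^\circ=\varphi-c_0X-\chi(X)\mathbb E_0\varphi$. For all small $\epsilon>0$, the rule $X+\epsilon\varphi^\circ$ is strictly better than Raw at every $g\ne0$, at the step $\eta_g$.*

*Proof.* Since $\mathbb E_0\varphi^\circ=0$, we have $L_g\varphi^\circ=\widetilde L_g\varphi^\circ$. For a fixed vector $a$, (14) gives $|\widetilde L_g(\chi a)|\le C_M\|a\|$ on $\|g\|\le M$. Equation (12) gives $|L_g(\chi a)|\le C_M\|a\|/s$ outside this ball. Therefore $L_g\varphi^\circ\ge c/(1+s)$ everywhere. By (13), $\mathbb E_g\|\varphi^\circ\|^2\le C/(1+s)$. Apply Lemma 3.1(a). □

## B.2 Radial corrections at large gradients

For $\varphi=-f(\|X\|^2)X$, rotational symmetry gives

$$\mathbb E[\varphi\mid G]=-a(\|G\|)G,\qquad a(y)=\mathbb E[Bf(By^2)].$$

Since $X^\top\varphi=G^\top\varphi$,

$$L_g\varphi=\mathbb E[Y\,a(\|G\|)],\qquad Y=(G-\psi)^\top G=(1-T/s)\,g^\top\xi+\|\xi\|^2-T,\qquad \mathbb EY=0. \tag{15}$$

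For an integer $k\ge1$ and $R\ge1$, set

$$\varphi_R=-\Big(\frac{\|X\|^2}{1+\|X\|^2/R^2}\Big)^kX,\qquad \omega_R(y)=\frac{y^{2k}}{(1+y^2/R^2)^{k+1}}.$$

This correction meets the regularity conditions of Lemma B.1 with $c_0=-R^{2k}$. Let $a_R$ be its associated function, and put $Q_R=\mathbb E[\|\xi\|^2a_R(\|\xi\|)]$.

**Lemma B.2** (Gain at large gradients). *There are $M\ge1$ and $c>0$, independent of $R$, such that*

$$L_g\varphi_R\ge c\,\omega_R(\|g\|)\quad\text{and}\quad L_g\varphi_R\ge c\,Q_R/s\qquad(\|g\|\ge M).$$

*Proof.* Differentiation gives

$$ya_R'(y)=2ky^{2k}\,\mathbb E\Big(\frac B{1+By^2/R^2}\Big)^{k+1}.$$

The fraction lies between $B/(1+y^2/R^2)$ and $1/(1+y^2/R^2)$. Uniformly in $R$ and $y$, we therefore have

$$ya_R'(y)\asymp\omega_R(y),\qquad y^2|a_R''(y)|\le C\omega_R(y),\qquad a_R(y)\asymp\min(y,R)^{2k}.$$

Assume $s\ge\max(1,T)$ and write $\omega=\omega_R(\|g\|)$. Then $a_R(4\|g\|)\le Cs\omega$. By (15),

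$$L_g\varphi_R=\mathbb E\big[Y\{a_R(\|G\|)-a_R(\|g\|)\}\big].$$

We split this expectation into three parts. All $o(1)$ terms refer to $\|g\|\to\infty$ and are uniform in $R$.

On $\|\xi\|\le\|g\|/2$, the braces equal $a_R'(\|g\|)\hat g^\top\xi+O(\omega\|\xi\|^2/s)$. The contribution is

$$\|g\|a_R'(\|g\|)\big(\hat g^\top\Sigma\hat g+o(1)\big)+O(\omega/\|g\|).$$

On $\|g\|/2<\|\xi\|\le3\|g\|$, the integrand is $O(s^2\omega)$. This event has probability $o(s^{-2})$, so it contributes $o(\omega)$.

On $\|\xi\|>3\|g\|$, we have $Y\ge\|\xi\|^2/2$ and $\|G\|\ge2\|\xi\|/3\ge\|g\|$. The contribution is at least $E/2$, where

$$E=\mathbb E\big[\|\xi\|^2\{a_R(\|G\|)-a_R(\|g\|)\};\ \|\xi\|>3\|g\|\big]\ge0.$$

Thus $L_g\varphi_R\ge c\omega+E/2$ for large $\|g\|$. On the last event $a_R(\|\xi\|)\le Ca_R(\|G\|)$, so

$$Q_R\le CE+CTa_R(3\|g\|)\le CE+Cs\omega.$$

Both claims follow. □

## B.3 Noise with an infinite moment

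**Lemma B.3.** *If some moment of $\|\xi\|$ is infinite, a bounded correction is strictly better than Raw at every $g\ne0$, at the step $\eta_g$.*

*Proof.* Choose $k\ge2$ with $\mathbb E\|\xi\|^{2k}<\infty$ and $\mathbb E\|\xi\|^{2k+2}=\infty$. Then $Q_R\to\infty$. For every $A>0$,

$$\|\mathbb E_0\varphi_R\|\le\mathbb E[\|\xi\|a_R(\|\xi\|)]\le A^{2k+1}+Q_R/A,$$

so $\|\mathbb E_0\varphi_R\|=o(Q_R)$.

Take $M$ from Lemma B.2 and let $\|g\|\le M$. The first term in (14) is bounded uniformly in $R$, since $\|\nabla_X\varphi_R\|\le C\|X\|^{2k}$. The second term is $\mathbb E[\xi^\top G\,a_R(\|G\|)]$. On $\|\xi\|\ge2M$ we have $\xi^\top G\ge\|\xi\|^2/2$ and $\|G\|\ge\|\xi\|/2$, so this term is at least $cQ_R-C$. For large $R$, Lemma B.1 applies with $\theta$ a small fixed multiple of $Q_R$. □

## B.4 Cutting off a polynomial correction

Suppose all moments are finite. A **polynomial test** is a map $\varphi(P,X)$ that is polynomial in $X$, has bounded measurable coefficients in $P$, and satisfies $\mathbb E_0\varphi=0$.

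**Lemma B.4.** *If a polynomial test has $L_g\varphi\ge1$ for every $g\ne0$, the conclusion of Lemma B.3 holds.*

*Proof.* Let $n$ be its degree. Choose $k$ with $2k+1>n+3$, and take $M$ from Lemma B.2. Let $\zeta:\mathbb R^r\to[0,1]$ be smooth, equal to one on the unit ball, and zero outside the ball of radius two. Set

$$\Phi_R=\zeta(X/R)\,\varphi+R^{-1}\varphi_R.$$

As $R\to\infty$, $\Phi_R$ and its derivative converge locally uniformly to $\varphi$ and its derivative, under a common polynomial bound. Hence $\mathbb E_0\Phi_R\to0$. By (14), $\widetilde L_g\Phi_R\ge1/2$ on $0<\|g\|\le M$ for large $R$.

If $M<\|g\|\le R/2$, the cutoff acts only when $\|\xi\|>R/2$. It changes $L_g\varphi$ by at most $C\,\mathbb E[\|\xi\|^{n+1};\|\xi\|>R/2]=o(1)$. Since $L_g\varphi_R\ge0$, we get $L_g\Phi_R\ge1/2$.

If $\|g\|>R/2$, (12) gives

$$|L_g(\zeta(X/R)\varphi)|\le CR^n\|g\|(R/\|g\|)^3=CR^{n+3}/s.$$

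Lemma B.2 gives $R^{-1}L_g\varphi_R\ge cR^{2k+1}/s$, which has higher order in $R$. Lemma B.1 therefore applies for large $R$, with $\theta=1/2$. □

## B.5 Bounded noise

**Lemma B.5.** *If $\|\xi\|\le\Xi$ almost surely, then $X-\epsilon(1-R^2/\|X\|^2)_+X$ dominates Raw for some $R$ and all small $\epsilon>0$.*

*Proof.* Put $\varphi=-(1-R^2/\|X\|^2)_+X$. Its associated function $a(y)=\mathbb E(B-R^2/y^2)_+$ is nondecreasing and vanishes for $y\le R$. With the centered variable $W=\|G\|^2-s-T$,

$$2Y=(1-T/s)W+(1+T/s)(\|\xi\|^2-T).$$

Let $\mathcal A=\{W>w\}$ have probability in $(0,1)$. If $w\ge0$, then $\mathbb E[W\mid\mathcal A]\ge\mathbb E[W\mid W>0]\ge\mathbb EW_+$ and $\mathbb E[W\mid\mathcal A^c]\le0$. The case $w<0$ is symmetric. In both cases,

$$\mathbb E[W\mid\mathcal A]-\mathbb E[W\mid\mathcal A^c]\ge\mathbb EW_+\ge2\,\mathbb E(g^\top\xi)_+-T\ge c\|g\|-T.$$

The second summand of $2Y$ is bounded for $s\ge T$. Thus there is $M\ge1$, independent of $R$, such that $\operatorname{Cov}(Y,1_{\mathcal A})\ge c\|g\|\Pr(\mathcal A)\Pr(\mathcal A^c)$ for $\|g\|\ge M$. Integrating over the level sets of $a$ gives

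$$L_g\varphi\ge c\|g\|\,\mathbb E\big|a(\|G\|)-a(\|G'\|)\big|, \tag{16}$$

where $G'$ is an independent copy of $G$.

The variable $\hat g^\top\xi$ is centered and bounded, with variance bounded below uniformly in $\hat g$. Also $0\le\|G\|-\|g\|-\hat g^\top\xi\le\Xi^2/(2\|g\|)$. After increasing $M$, there are $d,p>0$ such that both events $\{\|G\|\le\|g\|-d\}$ and $\{\|G\|\ge\|g\|\}$ have probability at least $p$ whenever $\|g\|\ge M$. Fix $R=M+\Xi$.

If $\|g\|<M$, then $\varphi=0$ almost surely.

If $M\le\|g\|\le R+d$, then $a(\|G'\|)=0$ with probability at least $p$. Equation (16) gives $L_g\varphi\ge c\,\mathbb Ea(\|G\|)$, while

$$\mathbb E_g\|\varphi\|^2\le\mathbb E[\|G\|^2a(\|G\|)]\le C\,\mathbb Ea(\|G\|).$$

By Lemma 3.1(a), there is no loss for small $\epsilon$.

If $\|g\|>R+d$, use $a'(y)=2R^2y^{-3}\Pr(B>R^2/y^2)$ to obtain $a(\|g\|)-a(\|g\|-d)\ge c\|g\|^{-3}$. Then (16) gives $L_g(\varphi+X)=L_g\varphi\ge c/s$, and (13) gives $\mathbb E_g\|\varphi+X\|^2\le C/s$. Since

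$$X+\epsilon\varphi=(1-\epsilon)\Big(X+\frac\epsilon{1-\epsilon}(\varphi+X)\Big),$$

Lemma 3.1(a) and the scale invariance of (2) give a strict gain throughout this region. □

# C Identifying the remaining noise laws

**Proposition C.1.** *Suppose all moments are finite and no polynomial test has $L_g\varphi\ge1$ for every $g\ne0$. Then $\xi$ is bounded or Gaussian. If it is Gaussian and $m<r$, it is isotropic.*

## C.1 A generalized prior

**Realizing polynomial fields.** We claim that every polynomial vector field $u(G)$ equals $\mathbb E[\varphi\mid G]$ for some $\varphi$ that is polynomial in $X$, has bounded coefficients, and takes values in the range of $P$.

Work in homogeneous degree $n$. A linear functional on such fields is determined by its values $a^\top v(t)$ on the spanning fields $a(t^\top G)^n$, where $v$ is a vector polynomial. Suppose it annihilates $\mathbb E[f(P)\,Pa\,(t^\top X)^n\mid G]$ for all $a,t$ and bounded $f$. Then $(Pa)^\top v(Pt)=0$ for almost every $P$, and by continuity for every $P$. Since $m\ge2$, any $a$ and $t$ lie in the range of a common $P$. Thus $v=0$, proving the claim.

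Apply the claim to $u-\mathbb Eu(\xi)$. This gives a polynomial test with

$$L_g\varphi=\frac Ts\,g^\top\mathbb E[u(g+\xi)-u(\xi)]-\mathbb E[\xi^\top u(g+\xi)]. \tag{17}$$

**Extending a positive functional.** Let $\mathcal E$ be the space of real functions on $\mathbb R^r\setminus\{0\}$ bounded in absolute value by a polynomial. Let $\mathcal F$ consist of the functions $g\mapsto L_g\varphi+b$, with $\varphi$ a polynomial test and $b\in\mathbb R$. By (14), $\mathcal F\subset\mathcal E$.

Define $\ell(L_g\varphi+b)=b$. If $L_g\varphi+b\ge0$ everywhere and $b<0$, then $\varphi/|b|$ contradicts the hypothesis. Hence $\ell$ is well defined and positive on $\mathcal F$.

For $u(G)=-\|G\|^{2k}G$, expression (17) equals

$$2ks^k\,\hat g^\top\Sigma\hat g+O(1+\|g\|^{2k-1}).$$

Every element of $\mathcal E$ is therefore bounded above by an element of $\mathcal F$. The M. Riesz extension theorem states that a positive linear functional on such a majorizing subspace extends to a positive linear functional on the whole space (Akhiezer, 1965, Chapter 2). We obtain a positive $\ell$ on $\mathcal E$ with

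$$\ell(1)=1,\qquad \ell(L_g\varphi)=0\quad\text{for every polynomial test }\varphi. \tag{18}$$

We use only linearity and positivity, which imply the Cauchy–Schwarz and Hölder inequalities.

## C.2 The cumulant identity

Define formal power series in $t\in\mathbb R^r$ by

$$K(t)=\log\mathbb Ee^{t^\top\xi},\qquad \Pi(t)=\ell(e^{t^\top g}),\qquad J(t)=\ell\big(g(e^{t^\top g}-1)/s\big).$$

Applying (17) and (18) to each coefficient of $u(G)=ae^{t^\top G}$ gives

$$\Pi\,\nabla K=TJ. \tag{19}$$

The Jacobian of $J$ is symmetric. It follows that $\partial_i\Pi\,\partial_jK=\partial_j\Pi\,\partial_iK$ for all $i,j$.

The terms of degree one say that $\ell(g)$ is parallel to $\Sigma t$ for every $t$. Since $r\ge2$, we get $\ell(g)=0$. The terms of degree two then say that $\ell(gg^\top)t$ is parallel to $\Sigma t$ for every $t$. Hence

$$\ell(gg^\top)=\alpha\Sigma\qquad\text{for some }\alpha\ge0.$$

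Suppose $\alpha=0$. Cauchy–Schwarz gives $\ell(\|g\|f)=0$ for every $f\in\mathcal E$. Thus $\Pi=1$ and $J(t)=\ell(\hat g\hat g^\top)t$. By (19), $K$ is quadratic and $T\ell(\hat g\hat g^\top)=\Sigma$. The Gaussian law is determined by its moments, so $\xi$ is Gaussian.

If also $m<r$, use the polynomial test $\varphi=P^\perp\Sigma X$. It has $L_g\varphi=(1+T/s)\,g^\top\mathbb E[P^\perp\Sigma P]g$, and (18) gives

$$0=\operatorname{tr}\big(\mathbb E[P^\perp\Sigma P]\,\Sigma\big)=\mathbb E\|P^\perp\Sigma P\|_F^2.$$

Every $m$-dimensional subspace is then invariant under $\Sigma$, so $\Sigma$ is scalar.

## C.3 Any other prior forces bounded noise

Suppose $\alpha>0$. Fix a unit vector $e$, and put $Z=e^\top\xi$, $\gamma=e^\top g$, and $\langle Z\rangle=1+|Z|$. We show that $Z$ is bounded.

We have $\ell(\gamma)=0$, $\ell(\gamma^2)>0$, and $\ell(\gamma^4)<\infty$. Hölder's inequality gives $\ell(\gamma_+)=\ell(\gamma_-)>0$. By Cauchy–Schwarz, there is $\beta\in(0,1]$ with

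$$\ell(1_{\gamma\ge\beta})>0,\qquad \ell(1_{\gamma\le-\beta})>0. \tag{20}$$

For even $n\ge2$, define

$$\Delta(x,y)=\frac{x^{n+1}-y^{n+1}}{x-y}=(n+1)\int_0^1(x+t(y-x))^n\,dt\ge0,$$

$$U(\gamma)=\mathbb E[Z(\gamma+Z)^{n+1}],\qquad V(\gamma)=\mathbb E\Delta(\gamma+Z,Z).$$

Constants below do not depend on $n$. Taking $u(G)=e(e^\top G)^{n+1}$ in (17) and (18) yields

$$\ell(U)=T\,\ell(\gamma^2V/s)\le T\,\ell(V). \tag{21}$$

**A lower bound for $U$.** Restricting the integral to $t\le|x|/(n|x-y|)$ gives

$$\Delta(x,y)\ge\tfrac14|x|^n\min\{n,|x|/|x-y|\}.$$

For an independent copy $Z'$, we have $U=\frac12\mathbb E[(Z-Z')^2\Delta(\gamma+Z,\gamma+Z')]$. Since $Z'$ is nonconstant, there is $c>0$ with $\Pr(|z-Z'|\ge c(1+|z|))\ge c$ for every real $z$. Writing $x=\gamma+Z$, we obtain

$$U(\gamma)\ge c_1\,\mathbb E\big[|x|^n\min\{n\langle Z\rangle^2,\ |x|\langle Z\rangle\}\big]. \tag{22}$$

**An upper bound for $V$.** Fix $A\ge8T/c_1$ and let $n\ge A$. There are three cases.

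If $|x|\le|Z|$, then $\Delta(x,Z)\le(n+1)|Z|^n$.

If $|\gamma|\langle Z\rangle\le A$, then, with $A_1=A+2A/\beta$,

$$\Delta(x,Z)\le(n+1)\big(|Z|+A/\langle Z\rangle\big)^n\le(n+1)\big\{(|Z|+\beta/2)^n+A_1^n\big\}.$$

Otherwise, $\Delta(x,Z)\le2|x|^{n+1}/|\gamma|$, and

$$\frac{|x|}{|\gamma|}\le\min\Big\{1+\frac{\langle Z\rangle^2}A,\ \frac{|x|\langle Z\rangle}A\Big\}\le\frac2A\min\{n\langle Z\rangle^2,\ |x|\langle Z\rangle\}.$$

Put $\mu_n=\mathbb E(|Z|+\beta/2)^n$. The three cases and (22) give $TV\le U/2+Cn(\mu_n+A_1^n)$ at every $\gamma$. By (21),

$$\ell(U)\le Cn(\mu_n+A_1^n). \tag{23}$$

**Comparing the bounds.** If $|\gamma|\ge\beta$ and $\gamma Z\ge0$, then $|x|\ge|Z|+\beta\ge\beta\langle Z\rangle$. Equations (20) and (22) imply

$$\ell(U)\ge c\,\mathbb E[(|Z|+\beta)^n\langle Z\rangle^2]\ge c\,n^2\mu_n.$$

The last step uses $(|Z|+\beta)^n\ge\binom n2(\beta/2)^2(|Z|+\beta/2)^{n-2}$. Comparison with (23) gives $\mu_n\le A_1^n$ for all large even $n$. Thus $|Z|\le A_1$ almost surely. Applying this to the coordinate vectors proves Proposition C.1. □

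## C.4 Proof of Theorem 4.1

Appendix A proves every admissibility assertion and the accompanying uniqueness. For the converse, let $m\ge3$ or $m=r$, and suppose the noise is outside the Gaussian class in (b) or (c), respectively. If it is bounded, apply Lemma B.5. If it has an infinite moment, apply Lemma B.3. Otherwise, Proposition C.1 supplies a polynomial test with $L_g\varphi\ge1$, and Lemma B.4 applies. The last two cases give the stated strict improvement for unbounded noise. □

# D The explicit rules

## D.1 Proof of Theorem 5.1

Put $\varphi=X/\|X\|^2$. Symmetry and $\mathbb EB^{-1}=(r-2)/(m-2)$ give

$$\mathbb E[\varphi\mid G]=\frac G{\|G\|^2},\qquad \mathbb E[\|\varphi\|^2\mid G]=\frac{r-2}{(m-2)\|G\|^2}.$$

We use the Poisson representation of the noncentral chi-square law, as in James & Stein (1961). Given $\sigma$, the variable $\|G\|^2/\sigma^2$ has law $\chi^2_{r+2N}$, where $N$ is Poisson with mean $s/(2\sigma^2)$. Hence

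$$\mathbb E[\|G\|^{-2}\mid\sigma]=\sigma^{-2}\,\mathbb E[(r-2+2N)^{-1}\mid\sigma].$$

Gaussian integration by parts then gives

$$\mathbb E\Big[\frac{g^\top G}{\|G\|^2}\Bigm|\sigma\Big]=1-\mathbb E\Big[\frac{r-2}{r-2+2N}\Bigm|\sigma\Big]=\frac s{\sigma^2}\,\mathbb E\Big[\frac1{r+2N}\Bigm|\sigma\Big].$$

Set $W=\sigma^2(r+2N)$, so that $\mathbb EW=s+T$. These formulas yield

$$L_g\varphi=\mathbb EW\,\mathbb EW^{-1}-1,\qquad \mathbb E_g\|\varphi\|^2\le\frac r{m-2}\,\mathbb EW^{-1}\le\frac h{m-2}.$$

By Lemma 3.1(a), it suffices to prove

$$\frac{\lambda r}{2(m-2)}<\Gamma:=\mathbb EW-\frac1{\mathbb EW^{-1}}. \tag{24}$$

Write $d=\mathbb E[W\mid\sigma]=s+r\sigma^2$, and let $(\sigma',d')$ be an independent copy of $(\sigma,d)$. Since $1/\mathbb EW^{-1}\le(\mathbb E\sqrt W)^2\le(\mathbb E\sqrt d)^2$,

$$\Gamma\ge\operatorname{Var}\sqrt d=\mathbb E(\sqrt d-\sqrt{d'})_+^2\ge\frac r4\,\mathbb E\Big[(\sigma-\sigma')_+^2\,\frac{r\sigma^2}d\Big]. \tag{25}$$

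The second and third conditional central moments of $W$ are $2s\sigma^2$ and $4s\sigma^4$. For $f=1-(W-d)/(d+2\sigma^2)$, we therefore have

$$\mathbb Ef=1,\qquad \mathbb E[f^2W\mid\sigma]=d-\frac{2s\sigma^2}{d+2\sigma^2}.$$

Cauchy–Schwarz gives $1/\mathbb EW^{-1}\le\mathbb E[f^2W]$. Since $2\sigma^2\le d$,

$$\Gamma\ge\mathbb E\frac{s\sigma^2}d\ge\mathbb E\Big[(\sigma-\sigma')_+^2\,\frac sd\Big]. \tag{26}$$

Combining (25) and (26) gives $(1+4/r)\Gamma\ge\operatorname{Var}\sigma$. Thus $\Gamma\ge\frac37\operatorname{Var}\sigma$, whereas the left side of (24) is at most $\frac14\operatorname{Var}\sigma$.

Finally, as $g\to0$, dominated convergence gives

$$\frac{g^\top\mathbb E_gS}s\to\frac{m+\lambda h}r,\qquad \mathbb E_g\|S\|^2\to m\,\mathbb E\sigma^2+2\lambda+\frac{\lambda^2h}{m-2}.$$

Substitution in (2), with $\lambda=0$ for Raw, proves (6). □

## D.2 Proof of Proposition 5.2

Use $\varphi_R$ with $k=1$, and take $M$ from Lemma B.2. Symmetry gives $\mathbb E_0\varphi_R=0$. By (14), the fourth moment, and dominated convergence, $L_g\varphi_R$ converges uniformly on $0<\|g\|\le M$ to $L_g(-\|X\|^2X)$. By (15), this limit is

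$$\mathbb EB^2\cdot\mathbb E[Y\|G\|^2]=\mathbb EB^2\,\big(2g^\top\Sigma g+\operatorname{Var}\|\xi\|^2-2T\hat g^\top\Sigma\hat g\big).$$

Condition (7) bounds it below by a positive constant. For every large $R$, Lemmas B.1 and B.2 show that

$$X+\epsilon(\varphi_R+R^2X)=\Big(1+\frac{\epsilon R^4}{\|X\|^2+R^2}\Big)X$$

is strictly better than Raw at every $g\ne0$ for all small $\epsilon>0$. Take $\tau=R$ and $\lambda=\epsilon R^4$. □
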